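# Changing the order of several state constraints: torn arcs and the sharp stability exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** A small smooth perturbation of an optimal control problem can turn a state constraint of higher order into one of first order. We ask which boundary arcs survive such perturbations. The dynamics are affine in the control and the cost is strongly convex in it. The reference solution satisfies linear independence, strict complementarity and the second order sufficient condition. It has finitely many distinct junction times, boundary arcs of order at most two, and nondegenerate touch points at which only one constraint is active. We prove that an arc persists under all small smooth perturbations, possibly time dependent, if and only if it carries at most one constraint of second order. If all arcs persist, the locally unique optimal control is a Lipschitz function of the data, with values in $L^2$. Otherwise it is Hölder continuous with exponent $1/2$ and with no larger exponent, however many derivatives of the data are controlled.

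**Keywords:** optimal control, state constraints, order of a constraint, stability, boundary arcs, local solvability.

## 1. Introduction

The order of a state constraint is the number of time differentiations after which the control appears. It underlies the alternative optimality system of Bryson, Denham and Dreyfus (1963) and Maurer (1979). Bonnans and Hermant (2009b), cited below as BH, used this system to prove well-posedness of the shooting algorithm with several constraints of different orders. Their result makes the solution of the shooting equations stable under perturbations that keep the orders fixed.

However, having order at least two is an identity, $g'f_u\equiv0$, which most perturbations destroy. In the collision avoidance problem of BH with second order dynamics, it is enough to let the safety distance depend slightly on the velocities. The structure of the solution must then change, since a regular first order constraint has no essential touch point (BH, Lemma 1). What happens to the boundary arcs, and how does the solution depend on the data?

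We answer both questions for control-affine problems under hypotheses (H1)–(H5) below. The answer depends on an interaction between constraints. An arc with any number of first order constraints and at most one of second order persists. An arc shared by two second order constraints can be torn by arbitrarily small perturbations, although both multipliers have positive densities. The same alternative decides whether the best Hölder exponent of the solution map is $1$ or $1/2$.

To see the mechanism, let $x$ collect the second order constraints. Keeping the perturbed constraints active may require solving $x+\varepsilon\frac{d}{dt}(Ax)=-\varepsilon h$. In dimension two, $A(t)$ can pass from the identity to its negative through invertible matrices. The adjoint equation then has exponentially localized solutions, which obstruct solvability. This is the mechanism of the equations without solutions of Lewy (1957) and Hörmander (1960); see Zworski (2001) for its form with a small parameter. The fact that a drop in relative degree creates fast zero dynamics is due to Sastry, Hauser and Kokotović (1989).

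For first order constraints, whose order cannot drop, Lipschitz stability was proved by Malanowski (1995) and Dontchev and Hager (1998). Higher orders are treated by Malanowski and Maurer (2001), Bonnans and Hermant (2007) and Hermant (2009). Persistence of arcs of a scalar constraint is studied by Bonnans and Hermant (2008) and Hermant (2010). All these works keep the order fixed. Quadratic growth and a constraint qualification give a square root bound on the distance to the reference solution (Bonnans and Shapiro, 2000), but neither uniqueness nor a comparison of two perturbed solutions. We know of no earlier result on the alternative described above.

Section 2 states the results, and Section 3 constructs the perturbed solution. Section 4 treats arcs shared by two second order constraints, and Section 5 the other arcs. Section 6 gives an example.

**Notation.** Values of functions of time are written $y_t$. Dots denote time derivatives, and primes derivatives with respect to the state. Costates are row vectors. We write $H^j=W^{j,2}$ and $\langle\mu,\psi\rangle=\sum_i\int\psi_i\,d\mu_i$, and identify an absolutely continuous measure with its density.

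## 2. Setting and main results

### 2.1. Statement of the problem

Consider
$$
\begin{cases}
\operatorname{Min}\ J(u):=\displaystyle\int_0^T\ell(u_t,y_t)\,dt+\phi(y_T);\\
\dot y_t=f(u_t,y_t):=f_0(y_t)+B(y_t)u_t;\quad y_0=y^0;\\
g(y_t)\le0,\quad t\in[0,T],
\end{cases}\tag{1}
$$
with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^n$, $g(y_t)\in\mathbb R^r$ and $C^\infty$ data $\mathcal D=(\ell,\phi,f_0,B,g,y^0)$. We include time among the state variables, so that the data may depend on $t$.

Let $\mathcal G(u):=g(y(u))$ and $\mathcal A:=D\mathcal G(u)$. Thus $\mathcal Av=g'(y)z$, where $\dot z=f_yz+Bv$ and $z_0=0$. Set
$$
H:=\ell+pf,\qquad R:=\ell_{uu},\qquad a_i:=g_i'B.
$$
As in BH, $g_i^{(j)}$ is the $j$th total derivative of $g_i$, so that $g_i^{(1)}=g_i'f_0+a_iu$.

An *extremal* is a feasible trajectory, together with a costate $p$ of bounded variation and measures $\mu_i\ge0$ carried by the contact sets $\{t:g_i(y_t)=0\}$, such that
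$$
-dp=H_y\,dt+\sum_ig_i'\,d\mu_i,\qquad p_T=\phi'(y_T),\qquad H_u=0.\tag{2}
$$
Equivalently,
$$
DJ(u)+\mathcal A^*\mu=0.\tag{3}
$$

Fix reference data $\bar{\mathcal D}$ and an extremal $(\bar u,\bar y,\bar p,\bar\mu)$. Bars always refer to these, and so do the following terms. An *arc* is a maximal open interval on which the active set is constant. A *junction point* of a constraint is a boundary point of its contact set, and a *touch point* is an isolated point of that set.

Let $U$ and $Y$ be closed balls whose interiors contain the values of $\bar u$ and $\bar y$. We assume throughout:

**(H1)** $\bar\ell_{uu}$ is positive definite on $U\times Y$, $\bar u$ is continuous, and no constraint is active at $0$ or $T$.

**(H2)** Each $\bar g_i$ has a finite order $q_i$. At each time, the vectors $\bar g^{(q_i)}_{i,u}(\bar u_t,\bar y_t)$ of the active constraints are linearly independent.

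**(H3)** There are finitely many junction points, each belonging to one constraint only. A constraint that is active on an arc has order one or two, and its multiplier has positive density there.

**(H4)** At a touch point $\tau$ of constraint $i$, no other constraint is active, $q_i\ge2$, and
$$
\nu_\tau:=\bar\mu_i(\{\tau\})>0,\qquad \kappa_\tau:=-\bar g_i^{(2)}(\bar u_\tau,\bar y_\tau)>0.
$$

**(H5)** Let $Q$ be the Hessian of $\bar J+\langle\bar\mu,\bar{\mathcal G}\rangle$ at $\bar u$. If $v\in L^2\setminus\{0\}$ and each $(\bar{\mathcal A}v)_i$ vanishes on the contact set of constraint $i$, then
$$
\mathcal J(v):=Q(v)+\sum_\tau\frac{\nu_\tau}{\kappa_\tau}\big(\bar g^{(1)}_{i,y}(\bar y_\tau)z_\tau\big)^2>0.\tag{4}
$$
The sum runs over the touch points, $i$ being the constraint active at $\tau$. This is the quadratic form (77) of BH.

We use three known facts. The reference extremal is smooth on each arc (BH, Proposition 1). If $q_i=1$, then $\bar\mu_i$ has no atoms (BH, Theorem 2). Finally, let $N_i$ be a sufficiently small closed neighborhood of the $i$th contact set, with one interval for each of its components. Then
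$$
\bar{\mathcal A}:L^2\to\prod_iH^{q_i}(N_i)\quad\text{is onto}.\tag{5}
$$
Indeed, (H2) allows the $q_i$th derivatives of the $(\bar{\mathcal A}v)_i$ to be prescribed on slightly larger sets; see Bonnans and Hermant (2009a) and BH, Lemma 4.

### 2.2. Main results

Fix any integer $k\ge6$, and measure differences of data in the $C^k$ norm on $U\times Y$. Nothing is assumed about the orders of the perturbed constraints.

**Theorem 1.** *Under* (H1)–(H5), *there is $r_0>0$ such that each $\mathcal D$ near $\bar{\mathcal D}$ has exactly one extremal control $u(\mathcal D)$ with $\|u(\mathcal D)-\bar u\|_\infty\le r_0$. It is a local solution of* (1), *and tends uniformly to $\bar u$ as $\mathcal D\to\bar{\mathcal D}$. For $\mathcal D,\tilde{\mathcal D}$ near $\bar{\mathcal D}$,*
$$
\|u(\mathcal D)-\bar u\|_2\le C\|\mathcal D-\bar{\mathcal D}\|,\qquad
\|u(\tilde{\mathcal D})-u(\mathcal D)\|_2\le C\|\tilde{\mathcal D}-\mathcal D\|^{1/2}.\tag{6}
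$$

**Definition 1.** An arc *persists* if, for each compact interval $W$ in it and all $\mathcal D$ sufficiently close to $\bar{\mathcal D}$, the constraints active on the arc are active throughout $W$ for $u(\mathcal D)$.

**Theorem 2.** *Assume* (H1)–(H5).

(i) *An arc persists if and only if at most one of its active constraints has order two.*

(ii) *If all arcs persist, then $\mathcal D\mapsto u(\mathcal D)\in L^2$ is Lipschitz on a neighborhood of $\bar{\mathcal D}$. Otherwise, it is not Hölder continuous with any exponent greater than $1/2$ on any neighborhood of $\bar{\mathcal D}$.*

Theorem 2 follows from Propositions 1–4.

## 3. The perturbed solution

Put $\varepsilon:=\|\mathcal D-\bar{\mathcal D}\|$. An extremal of $\mathcal D$ is called *nearby* if $\varepsilon$ and $\|u-\bar u\|_\infty$ are small. Constants $c,C>0$ are uniform over nearby extremals, and limits are taken as these two quantities tend to zero. The $i$th contact set of a nearby extremal lies in $N_i$. If $q_i\ge2$, then $a_i=O(\varepsilon)$ in $C^{k-1}$.

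### 3.1. Regularity and touch points

The second assertion below uses second differences, as Frehse (1971) did for fourth order obstacle problems.

**Lemma 1.** *For nearby extremals:*

(i) *$\mu\to\bar\mu$ weakly\*, $p$ is bounded, and $p\to\bar p$ uniformly on compact subsets of arcs.*

(ii) *$u$ is bounded in $H^1$, the measure $\rho:=\sum_ia_i^\top\mu_i$ has a density bounded in $L^2$, and*
$$
R\dot u=\rho+O(1).\tag{7}
$$

*Proof.* (i) By (5) and density, there is $v^0\in L^\infty$ with $(\bar{\mathcal A}v^0)_i\le-1$ on each $N_i$. Testing (3) with $v^0$ bounds $\mu$. Each cluster point is a multiplier for $\bar u$, hence equals $\bar\mu$ by (5). The distribution functions converge uniformly on compact sets where their limit is continuous. The assertions about $p$ follow from (2).

(ii) By (2), $d(\ell_u^\top)=\rho+O(1)\,dt$. Hence, with $\Delta_hu_s:=u_s-u_{s-h}$, strong convexity gives
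$$
\rho((s-h,s])\cdot\Delta_hu_s\ge c|\Delta_hu_s|^2-Ch|\Delta_hu_s|\quad\text{for a.a. }s.
$$
For $t\in\operatorname{supp}\mu_i$ and small $h>0$,
$$
0\ge g_i(y_{t+h})-2g_i(y_t)+g_i(y_{t-h})
=a_i(y_t)\int_t^{t+h}\Delta_hu_s\,ds+O(h^2).
$$
Integrate against $\mu_i$ and sum over $i$. By Fubini's theorem,
$$
\int_h^T\rho((s-h,s])\cdot\Delta_hu_s\,ds\le Ch^2.
$$
Thus $\|\Delta_hu\|_2\le Ch$, and (ii) follows. ∎

In particular $g_i(y)$ is of class $C^1$, and its derivative vanishes at contact times.

**Lemma 2.** *Near a touch point $\tau$ of constraint $i$, the contact set of a nearby extremal is an interval $S$, possibly a point, which shrinks to $\tau$. For any $t\in S$,*
$$
|S|=\Big(\frac{\nu_\tau}{\kappa_\tau}+o(1)\Big)(a_iR^{-1}a_i^\top)(u_t,y_t).\tag{8}
$$

*Proof.* The contact set shrinks to $\tau$ and has mass $\nu_\tau+o(1)$. By (7) and (H4), on its convex hull,
$$
\frac{d^2}{dt^2}g_i(y)=a_iR^{-1}a_i^\top\mu_i-\kappa_\tau+o(1).
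$$
A negative excursion between two contacts would be concave, which is impossible. So $S$ is an interval, and integration gives
$$
\int_Sa_iR^{-1}a_i^\top d\mu_i=(\kappa_\tau+o(1))|S|.
$$
With $\alpha:=\max_S|a_i|=O(\varepsilon)$, we get $|S|\le C\alpha^2$. Therefore $a_i$ varies by $O(\alpha^2)$ on $S$, and (8) follows. ∎

### 3.2. Uniform growth

By Lemma 2, the reduction of a touch point to a smooth scalar constraint, used in BH, is no longer available. We recover the last term of (4) by translating the multiplier in time.

**Lemma 3.** *Let $(u,\mu)$ be a nearby extremal. Let $\hat u$ be any control close to $u$ in $L^\infty$, feasible or not, and put $\delta:=\|\hat u-u\|_2$. There is $\hat\mu\ge0$ such that, for all Lipschitz $\psi$,*
$$
J(\hat u)+\langle\hat\mu,\mathcal G(\hat u)\rangle\ge J(u)+c\delta^2,\qquad
|\langle\hat\mu-\mu,\psi\rangle|\le C\delta\|\psi\|_{W^{1,\infty}}.\tag{9}
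$$

*Proof.* Take any sequence with $\varepsilon\to0$, $u,\hat u\to\bar u$ uniformly, and $\delta>0$. It suffices to obtain (9), with some constants, along a subsequence.

We may assume that $v:=(\hat u-u)/\delta\rightharpoonup\bar v$ in $L^2$. Then $(\hat y-y)/\delta$ tends uniformly to the linearized state $\bar z$ associated with $\bar v$. Since $f$ is affine in $u$, every term of the Hessian of the Lagrangian other than $\int v\cdot Rv$ contains a state variation. By (3) and Lemma 1(i),
$$
J(\hat u)+\langle\mu,\mathcal G(\hat u)\rangle-J(u)
=\frac{\delta^2}{2}\Big(Q(\bar v)+\int(v-\bar v)\cdot\bar R(v-\bar v)\,dt+o(1)\Big).\tag{10}
$$

a) If $\bar v=0$, take $\hat\mu=\mu$.

b) Suppose that some $(\bar{\mathcal A}\bar v)_i$ is not identically zero on the contact set, which is the support of $\bar\mu_i$. Take $\hat\mu_j=(1+L\mathcal G_j(\hat u))\mu_j$ for all $j$, noting that $\mathcal G_j(\hat u)=O(\delta)$ on $\operatorname{supp}\mu_j$. This adds
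$$
L\delta^2\Big(\sum_j\int(\bar{\mathcal A}\bar v)_j^2\,d\bar\mu_j+o(1)\Big)
$$
to (10). A large constant $L$ gives (9).

c) In the remaining case $\mathcal J(\bar v)>0$. At each touch point set $b:=\bar g^{(1)}_{i,y}(\bar y_\tau)\bar z_\tau$, and translate $\mu_i|_S$ by $\sigma:=\delta b/\kappa_\tau$. For $t\in S$ and $|s|\le|\sigma|$, the relation $g_i^{(1)}(u_t,y_t)=0$ gives
$$
g_i^{(1)}(\hat u_{t+s},\hat y_{t+s})=a_i(y_t)(\hat u_{t+s}-u_t)+\delta b-\kappa_\tau s+o(\delta).
$$
Restrict $\rho$ to $S$ and put $\rho^\sigma_t:=\int_0^\sigma\rho_{t-s}\,ds$. The translation adds to (10) the quantity
$$
\delta\int\rho^\sigma\cdot v\,dt
+\int\rho_t\cdot\int_0^\sigma(\sigma-s)\dot u_{t+s}\,ds\,dt
+\frac{\delta^2\nu_\tau b^2}{2\kappa_\tau}+o(\delta^2).\tag{11}
$$
Here $\|\rho\|_2\le C$ and $\|\rho\|_1\to0$. By (7), we can replace $\dot u$ by $\bar R_\tau^{-1}\rho$ with an error $o(\delta^2)$. The function $s\mapsto\int\rho_t\cdot\bar R_\tau^{-1}\rho_{t+s}\,dt$ is even, so the second term of (11) equals
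$$
\tfrac12\int\rho^\sigma\cdot\bar R^{-1}\rho^\sigma dt+o(\delta^2).
$$

Moreover $\rho^\sigma/\delta\rightharpoonup0$, since it is bounded in $L^2$ and its support shrinks. We may therefore replace $v$ by $v-\bar v$ in the first term of (11). The first two terms then complete a square with the integral in (10). The total is at least $\frac12\delta^2\mathcal J(\bar v)+o(\delta^2)$. ∎

*Proof of Theorem 1.* a) *Existence.* By Lemma 3 for $\bar{\mathcal D}$, the control $\bar u$ is the only minimizer of the reference problem in a small ball $\|u-\bar u\|_\infty\le r_0$. Minimize the perturbed problem in this ball. For each small $s>0$, the control $\bar u+sv^0$ is strictly feasible when $\varepsilon$ is small. By weak compactness and (H1), minimizers $u$ exist and tend weakly to $\bar u$, with convergence of the costs. Strong convexity gives convergence in $L^2$.

The direction $\bar u+sv^0-u$ is strictly feasible for the linearized state constraints, uniformly for small $\varepsilon$. Hence multipliers exist and are bounded. They tend to $\bar\mu$ as in Lemma 1(i). Now
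$$
d(pB)=O(1)\,dt-\sum_ia_i\,d\mu_i,
$$
and for each $i$ either $a_i\to0$ or $\bar\mu_i$ has no atoms. Thus $pB$ converges uniformly. Since $u_t$ minimizes $H(\cdot,y_t,p_t)$ over $|u-\bar u_t|\le r_0$, the controls converge uniformly. The added bound is therefore inactive.

b) *Comparison.* Let $(u,\mu)$ and $(\tilde u,\tilde\mu)$ be nearby extremals for $\mathcal D$ and $\tilde{\mathcal D}$. Set
$$
\gamma:=\|\tilde{\mathcal D}-\mathcal D\|,\qquad
\delta:=\|\tilde u-u\|_2,\qquad
K:=\tilde{\mathcal G}(u)-\mathcal G(u).
$$
Lemma 1(ii) gives $\|K\|_{H^2}\le C\gamma$. The maps $\tilde J-J$ and $\tilde{\mathcal G}-\mathcal G$ have Lipschitz constants $O(\gamma)$ for the $L^2$ norm, with values in $\mathbb R$ and $C([0,T];\mathbb R^r)$ respectively. Apply (9) to each extremal, with the other control as $\hat u$. Adding the inequalities and using feasibility, we obtain
$$
c\delta^2\le C\gamma\delta+\langle\tilde\mu-\mu,K\rangle.\tag{12}
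$$
This proves uniqueness and the second estimate in (6). Subtracting the two relations (3) also gives
$$
\|\mathcal A^*(\tilde\mu-\mu)\|_2\le C(\delta+\gamma).\tag{13}
$$

c) *The estimate at the reference data.* Let $\mathcal D=\bar{\mathcal D}$. Near a touch point, $\bar u$ is Lipschitz by (7). On that component of $N_i$, replace $K_i$ by its majorant
$$
K_{i,\tau}+\dot K_{i,\tau}(t-\tau)+C\gamma(t-\tau)^2.
$$
This can only increase the right side of (12). By (5), the modified $K$ equals $\bar{\mathcal A}v$ on the $N_i$, with $\|v\|_2\le C\gamma$. Now (12) and (13) give $\delta\le C\gamma$. ∎

## 4. Arcs shared by two second order constraints

Suppose that constraints $1$ and $2$ have order two and are active on the same arc. Let $W=[t_1,t_2]$ be contained in that arc, and put $x:=(\bar g_1,\bar g_2)^\top$. In this section $\varepsilon>0$ is a parameter.

For a smooth real $2\times2$ matrix function $A$, set
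$$
P\psi:=\psi+\varepsilon\frac{d}{dt}(A\psi).
$$
For $h\in C^\infty([0,T];\mathbb R^2)$, replace the two constraints by
$$
x(y)+\varepsilon\big(\dot A_tx(y)+A_tx^{(1)}(y)+h_t\big)\le0.\tag{14}
$$
These are pure state constraints, at distance $O(\varepsilon)$ from the original ones. Along a trajectory they read $Px+\varepsilon h\le0$.

### 4.1. Tearing

**Proposition 1.** *Let $A$ be invertible on $W$. Assume that the eigenvalues of $A_{t_1}$ have positive real parts, and those of $A_{t_2}$ negative real parts. Given $\varepsilon_j\downarrow0$, there is a residual set of $h\in C^\infty$ with the following property. For infinitely many $j$, no trajectory with values in $Y$ keeps both constraints* (14)*, with $\varepsilon=\varepsilon_j$, active throughout $W$. In particular, the arc does not persist.*

The hypothesis on $A$ is open. It holds for a rotation whose angle goes from $0$ to $\pi$. The proof follows the category argument of Hörmander (1960).

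*Proof.* Let the row vector $e$ solve $\varepsilon\dot e=eA^{-1}$ on $W$, with $\max_W|e|=1$. Quadratic Lyapunov functions for the two endpoint matrices show that $e$ grows at rate at least $c/\varepsilon$ on a fixed interval after $t_1$, and decays at such a rate on a fixed interval before $t_2$. Hence, for some $c_0>0$, we have $|e|\le C\exp(-c_0/\varepsilon)$ on fixed neighborhoods of the endpoints in $W$.

Since $ePx=\varepsilon\frac{d}{dt}(eAx)$, the equality $Px+\varepsilon h=0$ on $W$ implies
$$
\Big|\int_Weh\,dt\Big|=\big|[eAx]_{t_1}^{t_2}\big|\le C\exp(-c_0/\varepsilon).\tag{15}
$$

Take a cutoff $\chi\ge0$, supported in $(t_1,t_2)$ and equal to one outside the two neighborhoods. Since $|\dot e|\le C/\varepsilon$, and by repeated differentiation of the equation,
$$
\int_W\chi|e|^2dt\ge c\varepsilon,\qquad \|\chi e\|_{C^l}\le C_l\varepsilon^{-l}.
$$
The functionals $h\mapsto\exp(c_0/\varepsilon)\int_Weh\,dt$, for $\varepsilon=\varepsilon_j$, are therefore not equicontinuous on $C^\infty$. By the Banach–Steinhaus theorem they are unbounded at every $h$ in a residual set. For such $h$, (15) fails infinitely often. ∎

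**Remark 1.** The choice $h=\exp(-c_0/(2\varepsilon))\chi e^\top$ violates (15) for all small $\varepsilon$, and tends to zero in $C^\infty$. It can be made simultaneously in any finite number of disjoint intervals. By Lemma 1(i), each constraint still has contacts in each interval. So the number of junction points of the perturbed solution is unbounded in every neighborhood of $\bar{\mathcal D}$.

### 4.2. Optimality of the exponent

**Proposition 2.** *If two second order constraints share an arc, then $u(\cdot)$ is not Hölder continuous with any exponent $\theta>1/2$ on any neighborhood of $\bar{\mathcal D}$.*

*Proof.* We construct two problems whose solutions are known. Write $F=O^*(\lambda)$ if each $C^l$ norm of $F$ is at most $C_l\varepsilon^{-C_l}\lambda$. Put $\vartheta:=\exp(-1/\varepsilon)$.

a) *Approximate kernel.* Divide $W$ into $n+2$ intervals $W_j$. Choose a smooth $\Phi:[0,T]\to[0,1]$ that equals one near the endpoints of each $W_j$ and vanishes somewhere inside it. Let $\chi_j$ be a cutoff supported in the interior of $W_j$ and equal to one on $W_j\cap\{\Phi<1\}$.

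Identify constraint values with $\psi_1+\mathrm i\psi_2$ and multipliers with $\omega_1-\mathrm i\omega_2$, so that their pairing is $\operatorname{Re}\int\omega\psi$. Let $A$ be a smooth complex function, compactly supported in the arc, with $A=(\mathrm i+\dot\Phi)^{-1}$ near $W$. Set $E:=\exp((\mathrm it+\Phi)/\varepsilon)$. On $W$,
$$
P\psi=\frac{\varepsilon}{E}\frac{d}{dt}(AE\psi),\qquad
P^*\omega=-\varepsilon AE\frac{d}{dt}\Big(\frac{\omega}{E}\Big),\qquad
1\le|E|\le\vartheta^{-1}.\tag{16}
$$
For a unit vector $\xi\in\mathbb C^{n+2}$, the function $\psi:=\sum_j\xi_j\chi_j/(AE)$ therefore satisfies
$$
\psi=O^*(1),\qquad \|\psi\|_\infty\ge c,\qquad P\psi=O^*(\vartheta).
$$
For the other constraints we set $\psi_i=0$ and let $P$ act as the identity.

b) *A localized linearized extremal.* On $W$, consider the alternative optimality system (BH, (48)–(52)). For each active $i$, replace the equation $\bar g_i^{(q_i)}=0$ by $\bar g_i^{(q_i)}=s\,d^{q_i}\psi_i/dt^{q_i}$. By (H1) and (H2), the control and alternative multipliers can be eliminated. What remains is a smooth differential equation for the $2n$ components of the state and alternative costate.

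Solve it with the reference values at $t_1$, return to the classical multipliers by BH, (26)–(27), and differentiate at $s=0$. This gives a solution $(v,z,\pi,\eta)$ of the linearization of the state equation and of (2), where $\eta$ is the variation of $\mu$. It is real-linear in $\xi$, is $O^*(1)$, and satisfies $\bar g_i'z=\psi_i$ for active $i$. It vanishes near $t_1$. It also vanishes near $t_2$ if $2n$ real linear conditions on $\xi$ hold.

Regarding the first two components of $\eta$ as a complex function, impose also $\int_W\eta/(AE)\,dt=0$. There are $2n+2$ conditions on $2n+4$ real unknowns, so a unit solution $\xi$ exists. By (16), the equation $P^*\omega=\eta$ then has a solution supported in $W$, with $\omega=O^*(\vartheta^{-1})$. Extend all these functions by zero.

c) *The two problems.* Fix $\beta>0$, and put
$$
\delta:=\vartheta^{1+\beta},\qquad \tilde u:=\bar u+\delta v,\qquad \tilde y:=\bar y+\delta z.
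$$
Together with $\bar p+\delta\pi$ and $\bar\mu+\delta\eta$, these satisfy the state equation and (2) up to residuals $O^*(\delta^2)$ supported in $W$. Remove the residuals by taking
$$
\tilde f:=\bar f+\varrho_0(t),\qquad
\ell^\sharp:=\bar\ell+\varrho_1(t)y+\varrho_2(t)u,\qquad
\varrho_j=O^*(\delta^2).
$$
Set $\zeta_i:=\bar g_i(\tilde y)-\bar g_i(\bar y)$ for the constraints active on the arc, and $\zeta_i:=0$ for the others. Then $\zeta=\delta\psi+O^*(\delta^2)$.

The difference $\bar\mu-P^*\bar\mu$ is a smooth function of size $O(\varepsilon)$, supported in the arc. Keeping $\bar\phi$ and $\bar y^0$, define:

| | dynamics | constraints | running cost |
|---|---|---|---|
| $\mathcal D$ | $\bar f$ | $P\bar g(y)\le0$ | $\bar\ell+(\bar\mu-P^*\bar\mu)\cdot\bar g$ |
| $\tilde{\mathcal D}$ | $\tilde f$ | $P(\bar g(y)-\zeta)\le0$ | $\ell^\sharp+(\bar\mu-P^*\bar\mu)\cdot\bar g$ |

In each row the time derivative in $P$ is computed with the dynamics of that row, which gives pure state constraints as in (14).

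For $\mathcal D$, the Lagrangian with multiplier $\bar\mu$ is the reference Lagrangian, and the constraint values at $\bar u$ are unchanged. So $\bar u$ is an extremal control.

For $\tilde{\mathcal D}$, take the multiplier $\bar\mu+\delta\omega$. It is nonnegative by (H3), since $\delta\omega=O^*(\vartheta^\beta)$. Up to a constant, the Lagrangian is
$$
\int\ell^\sharp dt+\bar\phi(y_T)+\langle\bar\mu+\delta\eta,\bar g(y)\rangle,
$$
which is stationary at $\tilde u$. Feasibility and complementarity follow from the definition of $\zeta$ and the smallness of $\delta z$.

Both sets of data tend to $\bar{\mathcal D}$. By Theorem 1, $u(\mathcal D)=\bar u$ and $u(\tilde{\mathcal D})=\tilde u$. Finally,
$$
\|\tilde u-\bar u\|_2\ge c\delta\|\psi\|_\infty\ge c\vartheta^{1+\beta},\qquad
\tilde{\mathcal D}-\mathcal D=O^*(\delta\vartheta+\delta^2)=O^*(\vartheta^{2+\beta}).
$$
A Hölder exponent must satisfy $\theta\le(1+\beta)/(2+\beta)$. Let $\beta\downarrow0$. ∎

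## 5. Arcs with at most one second order constraint

### 5.1. Persistence

We use the following observation; compare Hermant (2010). Let $x\ge0$ be a $C^1$ function on an open interval.

**(E)** There is no positive excursion between two zeros of $x$ on which $d^4x/dt^4$ is bounded and negative.

Indeed, on such an excursion two integrations by parts would give $0>\int x\,d^4x/dt^4=\int\ddot x^2$.

This settles the case of a single constraint. With several constraints, the multiplier of the second order one converges only weakly, and its concentrations might detach the first order ones. We exclude this by descending through the time scales.

**Proposition 3.** *An arc with at most one active constraint of order two persists.*

*Proof.* We work on a compact interval of the arc, slightly larger than the given $W$, and shrink it finitely many times. Let $I$ be the set of first order constraints active on the arc. Give the second order constraint the index $0$; if there is none, put $\mu_0=0$. Along the perturbed extremal set
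$$
w:=-g_I(y)\ge0,\qquad s:=-g_0(y)\ge0.
$$
A *gap* is a connected component of $\{t:w_t\ne0\}$. Let $\alpha_t=O(\varepsilon)$ be the distance from $a_0(y_t)$ to the span of the rows of $a_I(y_t)$.

a) *Equations.* Put
$$
M:=a_IR^{-1}a_I^\top,\qquad
\Lambda:=M^{-1}a_IR^{-1}a_0^\top=O(\varepsilon),\qquad
M_0:=a_0R^{-1}a_0^\top-\Lambda\cdot M\Lambda.
$$
The matrix $M$ is uniformly positive definite, and $M_0$ is comparable to $\alpha^2$. The equation $H_u=0$ determines $u$ as a function of $(y,p)$. Differentiating twice gives
$$
M^{-1}\ddot w=b-\mu_I-\Lambda\mu_0,\qquad
\ddot s=\Lambda\cdot\ddot w+F-M_0\mu_0,\tag{17}
$$
where $b$ and $F$ are functions of $(y,p)$, bounded in $C^1$. By Lemma 1(i), $b\to\bar\mu_I$ uniformly. So all its components are at least $c$.

Let $\mathcal H(y,p)$ be the minimum of $H$ under the constraint $g_I^{(1)}(u,y)=0$. The minimizer differs from $u_t$ by $O(|\dot w_t|)$, and its Lagrange multiplier is also $O(|\dot w_t|)$. With the Poisson bracket $\{\varphi,\psi\}:=\varphi_y\psi_p-\varphi_p\psi_y$, define
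$$
x_0:=-g_0,\qquad x_{j+1}:=\{x_j,\mathcal H\}.
$$
Since $\mathcal H$ and $x_0$ commute with the components of $g_I$, so do all $x_j$. Thus $\mu_I$ does not appear in the chain rule, which reads
$$
dx_j=(x_{j+1}+O(|\dot w|))\,dt+c_j\,d\mu_0,\qquad j=1,2,3.\tag{18}
$$
Here $c_j=\{x_0,x_j\}$, averaged along the jump of $p$ at an atom.

Let $R_I^{-1}$ be the inverse of the quadratic form $R$ restricted to $\ker a_I$, evaluated at the constrained minimizer. Then $c_1=-a_0R_I^{-1}a_0^\top=O(\alpha^2)$. The Jacobi identity gives $c_2=\{c_1,\mathcal H\}=O(\alpha)$. For the reference data, $c_1=c_2=0$ identically, and
$$
\bar c_3=-\{\bar x_1,\bar x_2\}=\bar g^{(2)}_{0,u}\bar R_I^{-1}(\bar g^{(2)}_{0,u})^\top>0
$$
by (H2). Since $\bar x_3=0$ along the arc, we have $c_3\to\bar c_3$ and $x_4\to-\bar c_3\bar\mu_0<0$ uniformly.

b) *Estimates on a gap.* Since $\ddot w_j=0$ a.e. on $\{w_j=0\}$, multiplying the first equation of (17) by $\ddot w$ gives
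$$
|\ddot w|\le C(1+\varepsilon\mu_0^{ac}),
$$
where $\mu_0^{ac}$ is the density of the absolutely continuous part. On an interval of small fixed length, let $M_*$ be one value of $M$, and put $\varphi:=(w\cdot M_*^{-1}w)^{1/2}$. Where $w\ne0$,
$$
\ddot\varphi\ge w\cdot M_*^{-1}\ddot w/\varphi\ge c-C\varepsilon\mu_0^{ac}.
$$
As $|\dot\varphi|\le C|\dot w|\to0$ uniformly, gaps have length $o(1)$. Since $\dot w=0$ at the endpoints of a gap $G$, integration gives
$$
|G|\le C\varepsilon\mu_0(G).\tag{19}
$$
This finishes the proof if there is no second order constraint.

Fix a time $t_0$. Choose the constant row $\lambda=O(\varepsilon)$ for which $\hat a:=a_0-\lambda a_I$ has norm $\alpha_{t_0}$ at $t_0$, and set $x:=s-\lambda w$. Then
$$
\alpha_t\le|\hat a_t|\le\alpha_{t_0}+C\varepsilon|t-t_0|,\qquad
\dot x=x_1+O(|\hat a||\dot w|),\qquad
\Lambda-\lambda^\top=O(|\hat a|).
$$
Multiply the first equation of (17) by $w$ and integrate over $G$. The matrix $M^{-1}$ is bounded in $H^1$, and $\sup_G|w|\le|G|^{1/2}\|\dot w\|_{L^2(G)}$. So the term containing its derivative can be absorbed, and
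$$
c\int_G|\dot w|^2dt\le\int_G\Lambda\cdot w\,d\mu_0.
$$
On $\operatorname{supp}\mu_0$ we have $\lambda w=-x$. Young's inequality gives
$$
c\int_G|\dot w|^2dt+\int_Gx\,d\mu_0\le C\sup_G|\hat a|^2\,\mu_0(G)^2|G|.\tag{20}
$$

c) *Descent through the scales.* Let $V_h:=[t_0-h,t_0+h]$. Fix $L>2\max\bar\mu_0$ and a small $\eta>0$, specified below. Consider the property
$$
\mu_0(V_h)\le Lh,\qquad
\sup_{V_h}|x|\le\eta h^4,\qquad
|G|\le h/8\ \text{ for all gaps meeting }V_h.\tag{21}
$$
We claim that there is $\theta>0$, independent of $t_0$, with the following property. If $\varepsilon\le\theta$, $h\le\theta$ and $\alpha_{t_0}\le\theta h$, then (21) for $h$ implies (21) for $h/2$, and also $|x_2|\le h^2$ on $V_{h/2}$.

Otherwise there is a sequence of counterexamples with $\varepsilon$, $h$ and $\alpha_{t_0}/h$ tending to zero, and with $t_0$ convergent. On $V_h$ we have $\hat a=o(h)$. The gaps meeting $V_{7h/8}$ lie in $V_h$, and their total length is $O(\varepsilon h)$ by (19). This proves the last condition of (21) for $h/2$. By (20) and the Cauchy–Schwarz inequality,
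$$
\int_{V_{7h/8}}|\dot w|^2dt=O(h^5),\qquad
\int_{V_{7h/8}}|\dot w|\,dt=o(h^3).
$$

Use the variable $\sigma=(t-t_0)/h$, and set $X:=x/h^4$ and $X_j:=x_j/h^{4-j}$. Let $\omega$ be the image of $\mu_0/h$. On $[-7/8,7/8]$, up to measures of total variation $o(1)$,
$$
dX=X_1d\sigma,\quad dX_1=X_2d\sigma,\quad dX_2=X_3d\sigma,\quad
dX_3=c_*(d\omega-\beta\,d\sigma).
$$
Here $c_*,\beta>0$ are the values of $\bar c_3,\bar\mu_0$ at the limit of $t_0$.

The function $X$ differs by a bounded amount from the cubic polynomial determined by the initial values of this system. Since $X$ is bounded, so are these values. Along a subsequence, $X\to X_\infty$ and $X_2\to\ddot X_\infty$ uniformly, $\omega\to\omega_\infty$ weakly\*, and
$$
d^4X_\infty/d\sigma^4=c_*(\omega_\infty-\beta).
$$

Outside the gaps, $x=s\ge0$, so $0\le X_\infty\le\eta$. Also $x=0$ on the part of $\operatorname{supp}\mu_0$ outside the gaps. Summing (20) over the gaps meeting $V_{3h/4}$ and passing to the limit, we get $X_\infty\omega_\infty=0$ on $(-3/4,3/4)$.

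Choose $\eta$ so small that no quartic with fourth derivative $-c_*\beta$ is bounded by $\eta$ on an interval of length $1/4$. This choice is uniform, since $\bar c_3\bar\mu_0$ is bounded below. Then $X_\infty$ has a zero in each of $(-3/4,-1/2)$ and $(1/2,3/4)$. By (E), it vanishes between them, and there $\omega_\infty=\beta$. This gives the remaining conclusions of the claim, a contradiction.

d) *There are no gaps.* For small $\varepsilon$, (21) holds at $h=\theta$, and $\alpha\le\theta^2$. Suppose that $t_0$ belongs to a gap $G$, and write $\alpha:=\alpha_{t_0}$. If $\alpha=0$, the claim can be iterated indefinitely, giving $|G|=0$. Hence $\alpha>0$, and the iteration stops at a scale comparable to $\alpha$. With (19), this gives
$$
\mu_0(G)\le C\alpha,\qquad |G|\le C\varepsilon\alpha,\qquad
\sup_G|x_2|\le C\alpha^2.\tag{22}
$$
On $G$, $\alpha_t$ is comparable to $\alpha$. The rows $a_0,a_I$ are thus independent, and by Lemma 1(ii) all multipliers have $L^2$ densities there. By (17), (22) and the bound on $\ddot w$, their masses on $G$ are $O(\alpha)$. Hence $b$ varies by $O(\alpha)$ on $G$.

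We also have $F=x_2+O(|\dot w|)$. Indeed, $g_I^{(1)}$ is a submersion as a function of $(y,p)$. On its zero set, both $F$ and $x_2$ equal $\ddot s$ for the motion with $\mu_0=0$ and $\mu_I=b$.

Almost everywhere on $G$, $\mu_I\cdot\ddot w=0$ and $\mu_0\ddot s=0$. Therefore (17) yields
$$
\ddot w\cdot M^{-1}\ddot w+M_0\mu_0^2=b\cdot\ddot w+F\mu_0.
$$
Integrate, using $\int_G\ddot w=0$, $\sup_G|\dot w|\le\int_G|\ddot w|$ and (22). We get
$$
\int_G(|\ddot w|^2+\alpha^2\mu_0^2)\,dt\le C\alpha\int_G(|\ddot w|+\alpha\mu_0)\,dt.
$$
The left side is consequently at most $C\alpha^2|G|$.

At each time in $G$, some constraint in $I$ is inactive. Its row in (17) gives $c\le|\ddot w|+\varepsilon\mu_0$ a.e. Squaring and integrating, we obtain $c|G|\le C(\alpha^2+\varepsilon^2)|G|$. This is impossible for small $\varepsilon$.

e) *Conclusion.* We have shown that $w=0$ near $W$. Where $s>0$, (18) now gives $d^4s/dt^4=x_4<0$. By Lemma 1(i), $s$ has zeros on both sides of $W$, close to it. By (E), $s=0$ on $W$. ∎

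### 5.2. Lipschitz stability

The scalar counterpart of the operator $P$ has a uniformly bounded right inverse, even if its leading coefficient changes sign. This is an elementary case of the theory of Friedrichs (1958).

**Lemma 4.** *Let $\lambda\in W^{1,\infty}(\mathbb R)$ with $|\dot\lambda|\le1$. For $\varphi\in H^1(\mathbb R)$, the equation $\zeta+\lambda\dot\zeta=\varphi$ has a unique solution in $H^1(\mathbb R)$, and $\|\zeta\|_{H^1}\le2\|\varphi\|_{H^1}$.*

*Proof.* The identity $\int\lambda\dot\zeta\zeta=-\frac12\int\dot\lambda\zeta^2$ gives uniqueness. With the Lax–Milgram lemma, it also gives a solution in $H^2$ of $\zeta+\lambda\dot\zeta-\theta\ddot\zeta=\varphi$, for $\theta>0$. Multiplication by $\zeta-\ddot\zeta$ gives the stated bound. Let $\theta\downarrow0$. ∎

**Proposition 4.** *If no arc carries two second order constraints, then $u(\cdot)$ is Lipschitz near $\bar{\mathcal D}$.*

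*Proof.* We use the notation of (12)–(13), with $\varepsilon$ the larger of the two distances to $\bar{\mathcal D}$, and put $\omega:=\tilde\mu-\mu$. Call a component of $N_i$ a *touch component* if it surrounds a touch point, and an *arc component* otherwise. By (H3) and (H4), we can choose the $N_i$ with $q_i\ge2$ pairwise disjoint, and the touch components disjoint from all other components. Define
$$
\|K\|_*:=\sum_{q_i=1}\big(\|K_i\|_{H^1(N_i)}+\varepsilon\|K_i\|_{H^2(N_i)}\big)
+\sum_{q_i\ge2}\|K_i\|_{H^2(N_i)}.
$$
Let $\Omega$ be the dual norm of $\omega$. Let $\Omega_0$ be the norm of its restriction to the finite-dimensional space of functions that are affine on each component. By (12), it suffices to prove $\Omega\le C(\delta+\gamma)$. Put $\Delta:=\delta+\gamma+\Omega_0$.

a) *Touch components.* Let $\|K\|_*\le1$, with $K$ zero except on one touch component of $N_i$. We show that
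$$
|\langle\omega,K\rangle|\le C\Delta+o(1)\Omega.\tag{23}
$$
Let $S,\tilde S$ be the two intervals of Lemma 2. Let $\hat S$ be their convex hull, $d:=|\hat S|=o(1)$, and $\alpha:=\max_S|a_i|$. The barycenters of the two multipliers differ by $O(\Omega_0)$. By (8),
$$
|S|\le C\alpha^2,\qquad |\tilde S|\le C(\alpha+\gamma+\delta+d)^2.
$$
Hence $d\le C(\alpha^2+\Delta)$.

At a cost $O(\Omega_0)$, subtract from $K$ its tangent at the left endpoint of $\hat S$. Then $|\dot K|\le C\sqrt d$ on $\hat S$. If $\alpha^2\le\Delta$, then $|K|\le C\Delta$ there, and (23) follows.

Otherwise $d\le C\alpha^2$, and $|a_i|\ge\alpha/2$ on $\hat S$. Use the feedback
$$
v=|a_i|^{-2}a_i^\top\big(\dot K_i-g^{(1)}_{i,y}z\big)\ \text{ on }\hat S,\qquad v=0\ \text{ elsewhere}.
$$
Gronwall's lemma gives $\|v\|_\infty\le C$ and $\|z\|_\infty\le Cd$. We have $(\mathcal Av)_i=K_i$ on $\hat S$, while $\mathcal Av=O(d)$ in $H^2$ on all other components. Now (13) gives (23).

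b) *Arc components.* Let $\|K\|_*\le1$ be arbitrary. Extend its components to $[0,T]$ by an operator bounded in both $H^1$ and $H^2$. Put $D_i:=a_i$ if $q_i=1$. If $q_i=2$, put $b_i:=(g_i'f_0)'$ and $D_i:=b_iB$, so that
$$
\frac{d}{dt}(b_iz)=D_iv+e_iz,
$$
where $e_i$ is bounded in $H^1$ by Lemma 1(ii).

The rows $D_i$ are close to those in (H2). A partition of unity gives uniformly Lipschitz columns $E_i(t)$, for $q_i\le2$, which vanish on the touch components and satisfy $D_jE_i=\delta_{ij}$ on the arc components of $N_j$.

Take $v=\sum_iE_iw_i$, with the following feedbacks. For $q_j=1$, let $w_j:=\dot K_j-g^{(1)}_{j,y}z$ on $[0,T]$. For $q_i=2$, let $w_i:=\dot\zeta_i-e_iz$ on the arc components of $N_i$, and $w_i:=0$ elsewhere, with $\zeta_i\in H^1$ to be chosen. Then
$$
\|v\|_2+\|z\|_{H^1}\le C(1+\|\zeta\|_{H^1}).
$$
For $q_j=1$, the difference $(\mathcal Av)_j-K_j$ is constant on each component. For $q_i=2$, on each arc component,
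$$
\frac{d}{dt}(\mathcal Av)_i=\text{const}+\zeta_i+\lambda_i\dot\zeta_i+\varrho_i,
$$
where
$$
\lambda_i:=a_iE_i,\qquad
\varrho_i:=(a_i'z)u-\lambda_ie_iz+\sum_{q_j=1}a_iE_jw_j.
$$
No other second order index occurs, because the corresponding $N_i$ are disjoint.

We have $\lambda_i=O(\varepsilon)$ in $W^{1,\infty}$. The map $\zeta\mapsto\varrho$ is affine on $H^1$, with linear part of norm $O(\varepsilon)$. Its value at zero is bounded, by the definition of $\|\cdot\|_*$. After extension to $\mathbb R$, Lemma 4 and the contraction principle give a bounded solution of
$$
\zeta_i+\lambda_i\dot\zeta_i+\varrho_i=\dot K_i.
$$

Thus $\|v\|_2\le C$, and $\mathcal Av-K$ is a bounded affine function on each arc component. On the touch components it is bounded in $H^2$. By (13) and (23), $\Omega\le C\Delta+o(1)\Omega$. Hence
$$
\Omega\le C(\delta+\gamma+\Omega_0).\tag{24}
$$

c) *Affine functions.* Let $K$ run through a fixed basis of the piecewise affine functions, and let $\theta>0$. By (5) and density, there is a smooth $v$ with $\|\bar{\mathcal A}v-K\|\le\theta$ in $\prod_iH^{q_i}(N_i)$.

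For this fixed $v$, $\mathcal Av$ is bounded in $H^2$ and tends to $\bar{\mathcal A}v$ in $H^1$. The components with $q_i\ge2$ converge in $H^2$. Indeed, in their derivatives $(g_i'f_0)'z+(a_i'z)u+a_iv$, the first term converges in $H^1$ and the other two are $O(\varepsilon)$ in $H^1$. So $\|\mathcal Av-K\|_*\le C\theta+o(1)$, and (13) gives
$$
\Omega_0\le C_\theta(\delta+\gamma)+(C\theta+o(1))\Omega.
$$
Choose $\theta$ small and then $\varepsilon$ small. The conclusion follows from (24). ∎

## 6. Application: a point mass in a corner

Consider
$$
\operatorname{Min}\int_0^T\sum_{i=1}^2\big(\tfrac12u_i^2+x_i\big)\,dt+\phi(x_T,\dot x_T);\qquad
\ddot x_i=u_i,\quad x_i\ge0.
$$
Choose $0<t_1^-<t_2^-<t_1^+<t_2^+<T$. Let $d_i(t)$ be the distance from $t$ to $[t_i^-,t_i^+]$, and set
$$
\bar x_i:=Td_i^3/6-d_i^4/24.
$$
Then $d^4\bar x_i/dt^4=\bar\mu_i-1$, where $\bar\mu_i$ has density one on $[t_i^-,t_i^+]$ and atoms of mass $T$ at its endpoints. Take the corresponding initial state, and the linear final cost that matches the final costate.

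The problem is strongly convex and satisfies (H1)–(H5). It also satisfies the nontangential conditions of BH, so its shooting equations are well-posed. It is the product of two scalar problems. By Theorem 2, each of these has a persistent boundary arc and a Lipschitz solution map.

For the product, both properties fail. Let $A_t$ be a rotation whose angle goes from $0$ to $\pi$ inside $(t_2^-,t_1^+)$, and require
$$
x+\varepsilon(\dot Ax+A\dot x)\ge\varepsilon h.
$$
These are two first order constraints with independent control gradients at every time. By Proposition 1, for a residual set of smooth $h$, their common boundary arc is torn along a sequence $\varepsilon\to0$. By Theorem 1 and Proposition 2, the best Hölder exponent of the solution map near the product problem is exactly $1/2$.

**Remark 2.** We have not treated dynamics that are nonlinear in the control, final state constraints, or touch points lying on a boundary arc of another constraint. In the last case, the proof of Lemma 2 no longer applies, and we do not know whether the criterion of Theorem 2(ii) remains valid.
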